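# The Classical Communication Cost of Distributed PAC Learning from Few Quantum Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator holds $M$ candidate measurements on $\mathbb C^d$, and $K$ clients hold a total of $N$ quantum samples with binary labels. The coordinator communicates with the clients classically and shares no entanglement with them. We study how many bits are needed to select a measurement of excess risk at most $\epsilon$. For small $\epsilon$ and $\epsilon^{-2}\ln M\le N\le\sqrt d/\ln^2d$, we prove that in the worst case the coordinator must send $\Omega\big(Md^2/((N\epsilon^2)^2\ln^4d)\big)$ bits. This holds for any number of rounds, arbitrary joint measurements and an unlimited uplink. In this range, a learner with near-optimal total sample size therefore needs as many bits as a description of the entire concept class, up to polylogarithmic factors. We also give a three-message algorithm, `DQERM-SK`, for one client whose sample size lies between $\mathrm{polylog}(M/\epsilon)/\epsilon^2$ and $\sqrt d$. Where both results apply, they match up to polylogarithmic factors for a single client.

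**Keywords:** Distributed Learning · Quantum Data · PAC Learning · Communication Complexity.

## 1 Introduction

In classical distributed learning, the data can travel to the model. A client with a few samples uploads them, at a cost that does not depend on how the candidate predictors are described. An unknown quantum state cannot be uploaded over a classical channel. The client has to measure it, and a useful measurement depends on the predictors. Some information about the model may therefore have to travel to the data.

Tao et al. [21] posed this communication problem in the quantum PAC (QPAC) framework of [10]. A coordinator stores a class $\mathcal C$ of $M$ measurements, and each of $K$ clients holds $n$ samples. They give algorithms that divide the work among the clients, one of which uses $O(M+K)$ words. They also state a matching lower bound for algorithms based on partitioning $\mathcal C$ into compatible subclasses. The dimension $d$ is treated as a constant.

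For general protocols, the answer must depend on both $d$ and $N=Kn$. With $N=O(d\epsilon^{-2}\log M)$ samples, classical shadows [11] solve the problem with no message from the coordinator. However, $d$ is exponential in the number of qubits, whereas a centralized learner needs only $\tilde O(\epsilon^{-2}\log^2M)$ samples [2,5]. This raises the first question.

> ***Q1.*** *When the total sample size is close to the centralized optimum, can any interactive protocol avoid transmitting the concept class?*

If not, the remaining option is to spend more samples.

> ***Q2.*** *At what rate can additional quantum samples replace classical communication?*

**Table 1.** Results for $M$ predictors in dimension $d$. Here $m$ is the number of compatible subclasses, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $M$, $d$ and $1/\epsilon$.

| Protocol | Samples | Communication | Scope |
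|---|---|---|---|
| Upload the qubits [2,5] | $N=\tilde O(\epsilon^{-2})$ | $O(N\log d)$ qubits | quantum channel |
| Classical shadows [11] | $N=\tilde O(d\epsilon^{-2})$ | no downlink | any $K$ |
| `DQERM-RR` [21] | $n=\tilde O(\lceil m/K\rceil\epsilon^{-2})$ | $O(M+K)$ words | fixed $d$ |
| `DQERM-SK` (Thm. 1) | $\tilde O(\epsilon^{-2})\le n\le\sqrt d$ | $\tilde O(Md^2/(n\epsilon^2)^2)$ bits | uses one client |
| Every protocol (Thm. 2) | $\epsilon^{-2}\ln M\le N\le\sqrt d/\ln^2d$ | $\tilde\Omega(Md^2/(N\epsilon^2)^2)$ bits | any $K$, small $\epsilon$ |

Our contributions, in the ranges of Table 1, are as follows.

- We answer **Q1** negatively. Any protocol with the linear speedup $n=\tilde O(1/(K\epsilon^2))$ needs $\tilde\Omega(Md^2)$ downlink bits. Even two compatible predictors require $\tilde\Omega(d^2)$ bits.
- We answer **Q2** for one client, and hence for polylogarithmically many. The optimal communication is $\tilde\Theta(Md^2/(N\epsilon^2)^2)$. For general $K$, our bounds differ by a factor $\tilde O(K^2)$.

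The closest earlier lower bounds concern learners that measure before seeing the task [8,11], which corresponds to zero downlink. Other work limits the uplink [4] or leaves classical communication unlimited [1]. Quantum communication advantages are also known for parties with classical inputs [6]. For example, deciding whether a known vector lies in a remotely held subspace or its complement takes between $\Omega(d^{1/3})$ and $O(\sqrt d)$ bits [15,20]. Such bounds cannot give ours. A client who knew its state could upload a description in $\tilde O(d^2)$ bits, whatever the value of $M$.

Our lower bound borrows the cleaning of protocols from Girish, Sinha, Tal and Wu [7], stopping projections from Cuculescu [3], and the argmax method from Jeronimo, Wu and Xu [12]. All proofs are in the appendix.

## 2 Problem Formulation

**System Model.** The coordinator and the clients exchange finitely many classical messages. The messages sent so far determine who speaks next and when the protocol ends. Shared randomness is free, local quantum operations are unrestricted, and the coordinator shares no entanglement with the clients. The *downlink cost* is the maximum number of bits sent by the coordinator, with a broadcast counted once. The *total cost* also counts the clients' bits.

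**Quantum Data Model.** A sample consists of a feature state on $\mathbb C^d$ and a label in $\{\pm1\}$. Samples are i.i.d., and their average density operator on $\mathbb C^d\otimes\mathbb C^2$ is denoted by $\rho$. Each client thus holds $\rho^{\otimes n}$.

**Distributed Learning Setup.** A predictor is a two-outcome POVM on $\mathbb C^d$. For a loss with values in $[0,1]$, predictor $j$ has risk $\mu_j=\operatorname{tr}(\rho A_j)$, where $0\preceq A_j\preceq I$ is its expected-loss operator. As in [21], only the coordinator knows the class. The loss and the parameters $M,d,K,n,\epsilon$ are public.

**Definition 1 (Distributed QPAC learner).** *A protocol is an $\epsilon$-learner if, for every class of at most $M$ predictors and every sample distribution, the coordinator outputs an index $j$ with $\mu_j\le\min_i\mu_i+\epsilon$ with probability at least $2/3$.*

**Notation.** We assume $M,d\ge2$ and $\epsilon\le1/2$. The letters $c,C$ denote positive absolute constants, and information is measured in nats. We write $|X|^2=X^\dagger X$. The operator $X^{(t)}$ is $X$ acting on the $t$-th tensor factor, and $S(X)=\sum_tX^{(t)}$. The Hermitian $d\times d$ matrices form a Euclidean space $\mathrm{Herm}_d$ under the Frobenius norm $\|\cdot\|_F$. The symmetric subspace of $(\mathbb C^d)^{\otimes N}$ is $\mathrm{Sym}^N$.

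## 3 The `DQERM-SK` Algorithm

**Design of `DQERM-SK`.** The client compresses a batch of $s$ samples to dimension $k$, applying the same random linear map to every sample in the batch. The coordinator then only needs to describe a $k\times k$ matrix for each predictor.

Let $k\ge s$, and let $G$ be a $k\times2d$ matrix of independent standard complex Gaussians. Define

$$\Omega_s=\mathbb E\,(G^\dagger G)^{\otimes s},$$

which is positive definite (Appendix A). The *sketch* is the quantum instrument with classical outcome $G$ and Kraus operators $G^{\otimes s}\Omega_s^{-1/2}$, taken with respect to the Gaussian measure. Related covariant and Gaussian measurements are used for tomography [9,16]. Here we also keep the post-measurement state on $(\mathbb C^k)^{\otimes s}$.

For $0\preceq A\preceq I$, put $\alpha=\operatorname{tr}A/(2d)$ and define

$$A^G=\alpha I+\tfrac1k\,G(A-\alpha I)G^\dagger,\qquad X_A=\tfrac1s\,S(A^G).$$

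Measuring $X_A$ after the sketch estimates $\operatorname{tr}(\rho A)$. To compare many predictors on the same sketches, we use the following result at constant accuracy.

**Lemma 1 (Quantum ERM [5, Theorem 1]).** *Given a product state $\rho_1\otimes\dots\otimes\rho_q$ and projectors $\Pi_{j,t}$ for $j\le M$ and $t\le q$, let $\nu_j=\frac1q\sum_t\operatorname{tr}(\rho_t\Pi_{j,t})$. There is a measurement that, with probability at least $1-\delta$, returns an index $j$ and a number $\hat\nu$ within $0.1$ of both $\nu_j$ and $\max_i\nu_i$. It suffices to take $q=\tilde O\big(\log(1/\delta)\max\{\log(M/\delta),\log^2(eM)\}\big)$, where $\tilde O$ hides only iterated logarithms.*

Set $J=\lceil\log_2(2/\epsilon)\rceil$. Take $q\ge C\log(MJ)$ large enough for Lemma 1 with $\delta=1/(10J)$, and put $R=Jq$. Then $R=O(\log^4(M/\epsilon))$.

**Algorithm 1: `DQERM-SK`**

**Input:** A class at the coordinator and $n$ samples at one client.
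**Output:** The index of a predictor.

1. **Client** forms $R$ batches of size $s=\lfloor n/R\rfloor$. It sketches each batch with $k=\lceil Cd/(s\epsilon^2)\rceil$ and uploads the outcomes $G$.
2. **Coordinator** sends $A_j^G$ for every $j$ and every uploaded $G$, rounded to a Hermitian matrix within $\epsilon/100$ in operator norm.
3. **Client** sets $[\theta_-,\theta_+]=[0,1]$ and $j^*=1$, and repeats the following $J$ times.
   - Let $\theta=(\theta_-+\theta_+)/2$. Apply Lemma 1 to $q$ fresh sketches, using the projectors $\mathbf 1[X_{A_j}\le\theta]$ formed from the rounded matrices.
   - If the output $(j,\hat\nu)$ has $\hat\nu\ge1/2$, set $\theta_+=\theta$ and $j^*=j$. Otherwise set $\theta_-=\theta$.
4. **Client** uploads $j^*$, and **Coordinator** returns it.

**Sample Complexity and Communication Overhead of `DQERM-SK`.** The analysis rests on a second-moment bound.

**Lemma 2 (Estimation error of the sketch).** *For every $\rho$, every $0\preceq A\preceq I$ and every $k\ge s$, the outcome of measuring $X_A$ after sketching $\rho^{\otimes s}$ satisfies*

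$$\mathbb E\,\big(X_A-\operatorname{tr}(\rho A)\big)^2\le\frac1s+\frac{4d}{ks}+\frac{7s}k.$$

*The same bound holds for a finite version of the sketch, in which $G$ has entries of size $O(\sqrt s)$ and is specified by $O(s\log(kd))$ bits.*

Algorithm 1 uses this finite version.

**Theorem 1.** *If $CR/\epsilon^2\le n\le\sqrt d$, then `DQERM-SK` is an $\epsilon$-learner with three messages and total cost*

$$O\!\left(\frac{Md^2}{(n\epsilon^2)^2}\,R^3\log d\right).$$

## 4 A Communication Lower Bound for Arbitrary Protocols

**Communication Lower Bound.** The following is our main result.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $N=Kn$ satisfy*

$$\epsilon^{-2}\ln M\le N\le\sqrt d/\ln^2d.\tag{1}$$

*Then every $\epsilon$-learner for the 0–1 loss has downlink cost at least*

$$\frac{c\,Md^2}{(N\epsilon^2)^2\ln^4d}.$$

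*This holds even for projective predictors, with an unlimited uplink and free quantum communication among the clients. For $M=2$, it holds for compatible (that is, commuting) predictors.*

**Corollary 1 (Optimal tradeoff).** *Let $\epsilon\le\epsilon_0$ and $CR/\epsilon^2\le N\le\sqrt d/\ln^2d$, and use the 0–1 loss. For one client, or for clients who can pool their quantum samples, the optimal downlink cost and the optimal total cost are both $\tilde\Theta(Md^2/(N\epsilon^2)^2)$.*

**Corollary 2 (Cost of linear speedup).** *Assume the hypotheses of Theorem 2.*

1. *If $n\le a/(K\epsilon^2)$, the downlink cost is $\Omega(Md^2/(a^2\ln^4d))$.*
2. *Restrict to compatible classes of projective predictors, and let $N=\Theta(\epsilon^{-2}\ln M)$ with a sufficiently large constant. For every $K$, the optimal total cost lies between $\Omega(d^2/(\ln^2M\ln^4d))$ and $O(d^2\log d)$.*

For comparison, broadcasting every predictor to accuracy $\epsilon/10$ costs $O(Md^2\log(d/\epsilon))$ bits.

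**Hard Instance.** We may assume that $d$ is even, since discarding one dimension affects only constants. Let $g$ be a standard Gaussian vector in $\mathrm{Herm}_d$. Let $O(g)$ equal $+1$ on the top $d/2$ eigenvectors of $g$ and $-1$ on the others. For a constant $C_0$ fixed in the appendix, put

$$\eta=C_0\epsilon\le\tfrac14,\qquad\Gamma(g)=I+\eta\tanh(g/\sqrt d).$$

Given $\Gamma\succ0$, draw a unit vector $u$ with density proportional to $\langle u|\Gamma|u\rangle^N$. Let $\pi_\Gamma$ be the law of $\psi=\Gamma^{1/2}u/\|\Gamma^{1/2}u\|$. The weight cancels the normalization of $\psi$, so

$$\mathbb E\,|\psi\rangle\langle\psi|^{\otimes N}=\omega_\Gamma,\qquad\omega_\Gamma\propto\Gamma^{\otimes N}\big|_{\mathrm{Sym}^N}.\tag{2}$$

The coordinator receives the predictors $\pm O(g_i)$ for independent $g_1,\dots,g_{M'}$, where $M'=\lfloor M/2\rfloor$. Choose an index $i$ and a sign $\varsigma$ uniformly, and draw one $\psi\sim\pi_{\Gamma(\varsigma g_i)}$. Each sample is $(\psi,+1)$ or $(I/d,-1)$, with equal probability.

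**Lemma 3 (Planted predictor).** *Under the hypotheses of Theorem 2, with probability at least $0.99$, the only $\epsilon$-optimal predictor is $\varsigma O(g_i)$.*

**Sensitivity of a Protocol.** Merge the clients into one party, Alice, and give her $\psi^{\otimes N}$, from which she can prepare all the samples. Call the coordinator Bob, and fix the shared randomness. If Bob's input is $\xi$ and Alice's state is $\omega$, a transcript prefix $\tau$ occurs with probability

$$\beta_\tau(\xi)\operatorname{tr}(\omega E_\tau).\tag{3}$$

Here $\beta_\tau$ is the product of Bob's conditional message probabilities, and $E_\tau\succeq0$ is Alice's accumulated measurement operator. When Alice speaks, $\sum_xE_{\tau x}=E_\tau$. When Bob speaks, $E_{\tau x}=E_\tau$. Define

$$\sigma_\tau=\omega^{1/2}E_\tau\,\omega^{1/2}/\operatorname{tr}(\omega E_\tau).$$

The next lemma bounds the first-order response of the transcript when Alice's state is perturbed in a direction determined by Bob's input.

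**Lemma 4 (Sensitivity bound).** *Let $N\ge2$. Suppose Alice holds a fixed state $\omega$ on $\mathrm{Sym}^N$, and Bob holds a standard Gaussian $\xi\in\mathrm{Herm}_d$. Suppose the full transcript satisfies $I(\xi;\tau)\le b$, where $b\ge1$. For every linear contraction $\Lambda$ of $\mathrm{Herm}_d$ and every set $\mathcal E$ of transcripts,*

$$\Big|\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\big((\sigma_\tau-\omega)S(\Lambda\xi)\big)\big]\Big|^2\le C\big(N\sqrt b\,\ln^2d+N^2\ln^4d\big).$$

The term $\sqrt b$ comes from a threshold $\lambda$ on the one-sample marginal of $\sigma_\tau$. Directions that stay below the threshold contribute about $\lambda b$. Directions that cross it span a space of expected dimension at most $1/\lambda$, and contribute about $1/\lambda$. Theorem 2 follows by integrating Lemma 4 along a path from independent data to planted data.

## 5 Conclusion

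In the range (1), classical interaction cannot substitute for transmitting the concept class unless the learner uses extra samples. For one client, extra samples reduce the communication quadratically, and this rate is optimal up to polylogarithmic factors.

Two questions remain open. The first is the exact dependence on $K$ when the clients are linked only classically. The second is the tradeoff beyond $N\approx\sqrt d$. At constant accuracy, one client with $\tilde O(d^{2/3})$ samples needs no downlink at all [17].

## Appendix A: Proofs for Section 3

**Proof of Lemma 2.** Let $W=G^\dagger G$, $O=A-\alpha I$ and $\mu=\operatorname{tr}(\rho O)$. Then $\operatorname{tr}O=0$ and $\|O\|\le1$. Put $X=X_A-\alpha I$.

Identify permutations with their actions on tensor factors. Wick's formula and Jucys' identity [13] give

$$\Omega_s=\sum_{\pi}k^{\#\mathrm{cycles}(\pi)}\,\pi=\prod_{t=1}^s(k+J_t),\qquad J_t=\sum_{u<t}(u\,t).$$

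The factors commute, and $\|J_t\|\le t-1<k$. Thus $\Omega_s\succ0$, and the Kraus operators define an instrument. Also, $\Omega_s$ commutes with $\rho^{\otimes s}$.

Introduce two auxiliary factors $a=s+1$ and $b=s+2$. We have $\operatorname{tr}_a[W^{(a)}(t\,a)]=W^{(t)}$ and $O^{(t)}(t\,a)=(t\,a)O^{(a)}$. Hence, for all $t,t'\le s$,

$$\mathbb E\big[W^{\otimes s}O^{(t)}W^{(t)}O^{(t')}W^{(t')}\big]=\operatorname{tr}_{a,b}\big[\Omega_{s+2}\,(t\,a)(t'\,b)\,O^{(a)}O^{(b)}\big].$$

Now $\Omega_{s+2}=\Omega_s(k+J_a)(k+J_b)$, and $\Omega_s$ cancels the normalization of the instrument. This and the same calculation with one auxiliary factor give

$$ks\,\mathbb EX=\sum_t\operatorname{tr}\big[(\rho^{\otimes s}\otimes O)(k+J_a)(t\,a)\big],$$

$$(ks)^2\,\mathbb EX^2=\sum_{t,t'}\operatorname{tr}\big[(\rho^{\otimes s}\otimes O\otimes O)(k+J_a)(k+J_b)(t\,a)(t'\,b)\big].$$

The first identity yields $\mathbb EX=\mu+(s-1)\operatorname{tr}(\rho^2O)/k$.

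Expand the second identity into permutations. Each trace is a product over cycles. A cycle containing a copy of $\rho$ contributes at most $1$ in absolute value. A fixed point at $a$ or $b$ contributes $0$, and the cycle $(a\,b)$ contributes $\operatorname{tr}O^2\le2d$. There are three kinds of terms.

- The terms with coefficient $k^2$ sum to at most $k^2(s^2\mu^2+s)$.
- The cycle $(a\,b)$ occurs in exactly one term for each $(t,t')$. The second factor must supply $(t\,b)$. The first must then supply $(t'\,a)$ if $t\ne t'$, and $k$ if $t=t'$. These terms sum to at most $2d(s^2+ks)\le4dks$.
- For each $(t,t')$, the remaining coefficients sum to at most $(k+s)(k+s+1)-k^2\le5ks$.

Therefore $\mathbb EX^2\le\mu^2+1/s+4d/(ks)+5s/k$. Together with $|\mathbb EX-\mu|\le s/k$, this proves the bound.

Only moments of degree at most $2s+4$ in the $4kd$ real coordinates of $G$ were used. The product Gauss–Hermite rule with $s+3$ nodes per coordinate reproduces these moments, and its nodes have size $O(\sqrt s)$. By Carathéodory's theorem, a distribution on at most $(4kd+1)^{2s+4}$ of its points also reproduces them. Use this distribution in place of the Gaussian measure. ∎

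**Proof of Theorem 1.** We have $s\ge C/(2\epsilon^2)$ and $s^2\le d$, so $k\ge Cs/\epsilon^2\ge s$. For large $C$, Lemma 2 gives root mean square error at most $\epsilon/100$. After rounding, it is at most $\epsilon/50$. By Chebyshev's inequality, an error above $\epsilon/4$ has probability below $0.1$, averaged over $G$.

Consider one search step. Its sketches are independent of each other and of $\theta$. By Hoeffding's inequality and a union bound, except with probability $1/(10J)$, every $j$ satisfies

$$\mu_j\le\theta-\epsilon/4\ \Rightarrow\ \nu_j\ge0.8,\qquad\mu_j>\theta+\epsilon/4\ \Rightarrow\ \nu_j\le0.2.$$

If Lemma 1 also succeeds, the step preserves the invariants $\min_j\mu_j\ge\theta_--\epsilon/4$ and $\mu_{j^*}\le\theta_++\epsilon/4$. At the end, $\theta_+-\theta_-\le\epsilon/2$. So $j^*$ is $\epsilon$-optimal with probability at least $0.8$.

The quantities $k$ and $1/\epsilon$ and the entries of $A_j^G$ are bounded by polynomials in $d$. The downlink therefore costs $O(RMk^2\log d)$ bits, which dominates the uplink cost $O(Rs\log d+\log M)$. Substituting $k=O(Rd/(n\epsilon^2))$ completes the proof. ∎

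## Appendix B: Proof of the Sensitivity Bound

### B.1 Three Operator Inequalities

All filtrations have finitely many steps $t=0,\dots,T$.

**Lemma 5 (Cuculescu [3]).** *Let $x_t\succeq0$ be a matrix martingale, and let $\lambda>0$. There are adapted projections $I=q_{-1}\succeq q_0\succeq\dots\succeq q_T$ such that*

$$q_tx_tq_t\preceq\lambda q_t,\qquad\mathbb E\operatorname{rank}(I-q_T)\le\mathbb E\operatorname{tr}x_T/\lambda.$$

*Proof.* Let $p_t$ be the spectral projection of $q_{t-1}x_tq_{t-1}$ onto eigenvalues above $\lambda$, and set $q_t=q_{t-1}-p_t$. The first claim is immediate. For the second,

$$\lambda\,\mathbb E\sum_t\operatorname{rank}p_t\le\sum_t\mathbb E\operatorname{tr}(p_tx_t)=\mathbb E\operatorname{tr}\Big(x_T\sum_tp_t\Big)\le\mathbb E\operatorname{tr}x_T.\qquad∎$$

The next lemma is a finite-dimensional maximal inequality in the spirit of [14]. Its proof applies Lemma 5 at all dyadic levels, as in [19].

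**Lemma 6.** *Let $C_1,\dots,C_T\succeq0$ be real $d^2\times d^2$ matrices, with $C_t$ measurable with respect to $\mathcal F_{t-1}$. Suppose that $\mathbb E[\sum_{t>u}C_t\mid\mathcal F_u]\preceq4I$ for every $u$, and put $V=\sum_tC_t$. For every $\mathcal F_T$-measurable $w\in[0,d]$,*

$$\mathbb E\big[w\|V\|\big]\le C(1+\mathbb Ew)\ln^2d.$$

*Proof.* Let $v$ be a top unit eigenvector of $V$, and set $x_t=\mathbb E[wvv^\top\mid\mathcal F_t]$. Then $\mathbb E[w\|V\|]=\sum_t\mathbb E\operatorname{tr}(x_{t-1}C_t)$.

Apply Lemma 5 at the levels $\lambda_j=2^j/d^2$, for $0\le j\le\ell=\lceil3\log_2d\rceil$, to obtain projections $q_t^j$. Let $e_t^j$ project onto the intersection of the ranges of $q_t^j,\dots,q_t^\ell$, and put $e_t^{-1}=0$. Since $\|x_t\|\le d\le\lambda_\ell$, we have $e_t^\ell=I$.

The projections $f_t^j=e_t^j-e_t^{j-1}$ sum to $I$ and satisfy $f_t^jx_tf_t^j\preceq\lambda_jf_t^j$. The pinching inequality gives

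$$x_t\preceq(\ell+1)\sum_jf_t^jx_tf_t^j\preceq a_t:=(\ell+1)\Big(\lambda_0I+\sum_{j\ge1}\lambda_j(I-e_t^{j-1})\Big).$$

The process $a_t$ is adapted and increasing. Moreover,

$$\mathbb E\operatorname{rank}(I-e_T^{j-1})\le\sum_{i\ge j-1}\mathbb Ew/\lambda_i\le4\,\mathbb Ew/\lambda_j,$$

so $\mathbb E\operatorname{tr}a_T\le(\ell+1)(1+4\ell\,\mathbb Ew)$. With $a_{-1}=0$, summation by parts gives

$$\sum_t\mathbb E\operatorname{tr}(a_{t-1}C_t)=\sum_u\mathbb E\operatorname{tr}\Big((a_u-a_{u-1})\sum_{t>u}C_t\Big)\le4\,\mathbb E\operatorname{tr}a_T.\qquad∎$$

The third inequality controls correlations between Alice's samples. Its proof uses the argmax method of [12].

**Lemma 7.** *Let $N\ge2$. Let $X_j$ be finitely many $d\times d$ matrices with $\sum_j|\langle u|X_j|w\rangle|^2\le\kappa$ for all unit vectors $u,w$. Put $h=\sum_j|X_j|^2$. If the ranges of all $X_j$ lie in one $r$-dimensional subspace, then on $\mathrm{Sym}^N$,*

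$$\sum_j|S(X_j)|^2\preceq(N^2\kappa+N\kappa r)I+2S(h).$$

*If all $X_j$ are Hermitian, the term $N\kappa r$ can be omitted.*

*Proof.* Consider the operator

$$H=\sum_j|S(X_j)|^2-2S(h)=\sum_j\sum_{t\ne t'}X_j^{\dagger(t)}X_j^{(t')}-S(h)$$

on $\mathrm{Sym}^N$. Let $\Psi$ be an eigenvector for its largest eigenvalue $\zeta$. Choose a unit vector $u$ maximizing $|\langle\Psi|u^{\otimes N}\rangle|$. Tensor powers span $\mathrm{Sym}^N$, so we may rescale $\Psi$ to make this inner product equal to $1$.

For a unit vector $w\perp u$ and $z\in\mathbb C$, maximality gives

$$|\langle\Psi|(u+zw)^{\otimes N}\rangle|\le(1+|z|^2)^{N/2}.$$

Expanding at $z=0$ and choosing the phase of $z$, we obtain

$$\langle\Psi|w\otimes u^{\otimes(N-1)}\rangle=0,\qquad|\langle\Psi|w\otimes w\otimes u^{\otimes(N-2)}\rangle|\le\frac1{N-1}.$$

Let $x^\perp$ denote the component of $x$ orthogonal to $u$. By polarization, the symmetric bilinear form

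$$Q(x,x')=(N-1)\langle\Psi|x^\perp\otimes x'^\perp\otimes u^{\otimes(N-2)}\rangle$$

has norm at most $1$. Evaluating $\zeta=\langle\Psi|H|u^{\otimes N}\rangle$ gives

$$\zeta=N(N-1)\sum_j|\langle u|X_j|u\rangle|^2+N\sum_jQ(X_j^\dagger u,X_ju)-N\langle u|h|u\rangle.$$

The first term is at most $N^2\kappa$. For Hermitian $X_j$, we have $|\sum_jQ(X_ju,X_ju)|\le\langle u|h|u\rangle$, which proves that case.

In general, let $e_1,\dots,e_r$ be an orthonormal basis of the given subspace. Write $Q(x,e_a)=\langle w_a|x\rangle$ with $\|w_a\|\le1$. By Cauchy–Schwarz,

$$\Big|\sum_jQ(X_j^\dagger u,X_ju)\Big|=\Big|\sum_{j,a}\langle e_a|X_j|u\rangle\langle w_a|X_j^\dagger|u\rangle\Big|\le\sqrt{\langle u|h|u\rangle\,\kappa r}\le\langle u|h|u\rangle+\kappa r.$$

Hence $\zeta\le N^2\kappa+N\kappa r$. ∎

### B.2 Proof of Lemma 4

By inserting empty messages, arrange the protocol in $T$ rounds. In each round, Bob sends a symbol and then Alice sends a symbol.

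**Step 1: Cleaning.** We enlarge the transcript, following [7]. After each of Bob's symbols, examine the posterior covariance of $\xi$. While it has an eigenvalue above $4$, Bob reveals $\langle e,\xi\rangle$ for a corresponding unit eigenvector $e$, chosen by a fixed measurable rule. The revealed directions are mutually orthogonal, so there are at most $d^2$ of them. The original protocol ignores these values.

Let $\mathcal F_t$ be the enlarged history after round $t$, and let $\xi_t=\mathbb E[\xi\mid\mathcal F_t]$. We claim that

$$\operatorname{Cov}(\xi\mid\mathcal F_t)\preceq4I,\qquad\mathbb E\|\xi_T\|_F^2\le5b.\tag{4}$$

The first statement holds by construction. For the second, track the relative entropy $\mathcal K$ of the posterior with respect to the standard Gaussian on the affine subspace fixed by the revealed values. Initially $\mathcal K=0$.

- By (3), Alice's symbols do not change the posterior.
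- Each of Bob's symbols increases $\mathbb E\mathcal K$ by its mutual information with $\xi$, given the enlarged history. The revealed values are functions of $\xi$ and the original history, so conditioning on them cannot increase this information. The increases therefore total at most $b$.
- By the chain rule, a revelation decreases $\mathcal K$ in expectation by the relative entropy of the revealed coordinate from $\mathcal N(0,1)$. If that coordinate has second moment $a\ge4$, the decrease is at least $(a-1-\ln a)/2\ge a/5$.

Finally, the component of $\xi_T$ orthogonal to the revealed directions has squared norm at most $2\mathcal K$. Adding the revealed and unrevealed components proves (4).

**Step 2: Orthogonality.** Let $\sigma_t$ be the state $\sigma_\tau$ after round $t$, and let $\gamma_t$ be its marginal on one tensor factor. By (3), both are martingales, even conditionally on $\xi$. They change only when Alice speaks.

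The increment $D_t=\xi_t-\xi_{t-1}$ is determined before Alice speaks in round $t$. Regard it as a vector in $\mathbb R^{d^2}$, and write

$$C_t=\mathbb E[D_tD_t^\top\mid\mathcal F_{t-1}]=\sum_jc_{tj}c_{tj}^\top,\qquad V=\sum_tC_t,$$

with $\mathcal F_{t-1}$-measurable vectors $c_{tj}$. By (4), Lemma 6 applies to these matrices, and $\sum_t\mathbb E\|D_t\|_F^2\le5b$.

Let $\Phi_t$ be bounded, $\mathcal F_{t-1}$-measurable, real-linear maps from $\mathrm{Herm}_d$ to operators. Then

$$\mathbb E\operatorname{tr}\Big(\sigma_T\Big|\sum_t\Phi_t(D_t)\Big|^2\Big)=\sum_t\mathbb E\operatorname{tr}\big(\sigma_{t-1}|\Phi_t(D_t)|^2\big)=\mathbb E\operatorname{tr}\Big(\sigma_T\sum_{t,j}|\Phi_t(c_{tj})|^2\Big).\tag{5}$$

Indeed, in a term whose larger time index is $t$, we may replace $\sigma_T$ by $\sigma_{t-1}$. Conditioning on $\mathcal F_{t-1}$ then removes the cross terms and evaluates the diagonal terms. The same identities hold with $\gamma$ in place of $\sigma$. The first equality also holds if we append the increment $D_{T+1}=\xi-\xi_T$.

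**Step 3: Splitting the increments.** Apply Lemma 5 to $\gamma_t$ at a level $\lambda$ to be chosen. Put

$$p_u=q_{u-1}-q_u,\qquad\tilde q_u=q_u+p_u/2,\qquad r=\operatorname{rank}(I-q_T).$$

Then $r\le d$ and $\mathbb Er\le1/\lambda$. Define

$$\Delta_u(X)=p_uX\tilde q_u,\qquad Z_t(X)=\sum_{u<t}\Delta_u(X),\qquad Y_t(X)=q_{t-1}Xq_{t-1}.$$

For Hermitian $X$, we have $q_{u-1}Xq_{u-1}-q_uXq_u=\Delta_u(X)+\Delta_u(X)^\dagger$. Telescoping gives

$$X=Y_t(X)+Z_t(X)+Z_t(X)^\dagger.\tag{6}$$

Set $f=\operatorname{tr}(\sigma_TS(\Lambda\xi_T))$, $Y_{tj}=Y_t(\Lambda c_{tj})$ and $Z_{tj}=Z_t(\Lambda c_{tj})$. Apply (6) to each $\Lambda D_t$. The inequality $|\operatorname{tr}(\sigma X)|^2\le\operatorname{tr}(\sigma|X|^2)$ and (5) give

$$\mathbb Ef^2\le2\,\mathbb E\operatorname{tr}\Big(\sigma_T\sum_{t,j}|S(Y_{tj})|^2\Big)+8\,\mathbb E\operatorname{tr}\Big(\sigma_T\sum_{t,j}|S(Z_{tj})|^2\Big).\tag{7}$$

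**Step 4: Reduction to one sample.** We check the hypothesis of Lemma 7 for each realized history. For every complex matrix $F$, splitting $F$ into Hermitian and anti-Hermitian parts shows that

$$\sum_{t,j}|\operatorname{tr}(F^\dagger\Lambda c_{tj})|^2\le\|V\|\,\|F\|_F^2.\tag{8}$$

Fix unit vectors $v,w$, and let $F_u=p_u|v\rangle\langle w|\tilde q_u$. Then

$$\langle v|Z_{tj}|w\rangle=\operatorname{tr}\Big(\Big(\sum_{u<t}F_u\Big)^\dagger\Lambda c_{tj}\Big).$$

The $F_u$ are mutually orthogonal, at most $d$ of them are nonzero, and $\sum_u\|F_u\|_F^2\le1$.

We now use the Rademacher–Menshov argument. Group the nonzero $F_u$ into dyadic blocks at $\ell=1+\lceil\log_2d\rceil$ scales. Each partial sum is a sum of at most $\ell$ block sums, and the squared norms of all block sums total at most $\ell$. Cauchy–Schwarz and (8) yield

$$\sum_{t,j}|\langle v|Z_{tj}|w\rangle|^2\le\ell^2\|V\|.$$

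By (6) and (8), the corresponding sum for $Y_{tj}$ is at most $(1+2\ell)^2\|V\|$. Thus $\kappa=9\ell^2\|V\|$ works for both families.

The $Y_{tj}$ are Hermitian, and the ranges of the $Z_{tj}$ lie in the range of $I-q_T$. Applying Lemma 7 in (7) gives

$$\mathbb Ef^2\le C\big(N^2\,\mathbb E\kappa+N\,\mathbb E[\kappa r]+Nh_Y+Nh_Z\big),\tag{9}$$

where, by (5) for $\gamma$,

$$h_Y=\sum_t\mathbb E\operatorname{tr}\big(\gamma_{t-1}|Y_t(\Lambda D_t)|^2\big),\qquad h_Z=\sum_t\mathbb E\operatorname{tr}\big(\gamma_{t-1}|Z_t(\Lambda D_t)|^2\big).$$

Lemma 6, with $w=1$ and with $w=r$, gives $\mathbb E\kappa\le C\ln^4d$ and $\mathbb E[\kappa r]\le C(1+1/\lambda)\ln^4d$.

**Step 5: The one-sample terms.** If $q\gamma q\preceq\lambda q$ and $X$ is Hermitian, then $\operatorname{tr}(\gamma(qXq)^2)\le\lambda\|X\|_F^2$. Hence $h_Y\le5\lambda b$.

The $p_u$ are mutually orthogonal, so $|Z_t(X)|^2=\sum_{u<t}|\Delta_u(X)|^2$. Fix $u$, and put $X_u=\Lambda(\xi-\xi_u)$. The first equality in (5), with $D_{T+1}$ appended, gives

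$$\sum_{t=u+1}^T\mathbb E\operatorname{tr}\big(\gamma_{t-1}|\Delta_u(\Lambda D_t)|^2\big)\le\mathbb E\operatorname{tr}\big(\gamma_T|\Delta_u(X_u)|^2\big)=\mathbb E\big\|p_uX_u\tilde q_u\gamma_u^{1/2}\big\|_F^2.$$

The last equality uses $\mathbb E[\gamma_T\mid\mathcal F_u,\xi]=\gamma_u$.

Given $\mathcal F_u$, the matrix $X_u$ is centered and has covariance at most $4I$. An orthonormal basis $\{B_i\}$ of $\mathrm{Herm}_d$ is also an orthonormal basis of all complex matrices. Hence $\sum_i\|PB_iP'\|_F^2=\|P\|_F^2\|P'\|_F^2$ for all $P,P'$. Since $\|\tilde q_u\gamma_u^{1/2}\|_F\le1$, the last expectation is at most $4\,\mathbb E\operatorname{rank}p_u$. Summing over $u$ gives $h_Z\le4/\lambda$.

**Step 6: Conclusion.** Take $\lambda=\ln^2d/\sqrt b$ in (9). This gives

$$\mathbb Ef^2\le C\big(N\sqrt b\,\ln^2d+N^2\ln^4d\big).$$

Conditioning on $\mathcal F_T$ shows that $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}(\sigma_\tau S(\Lambda\xi))]=\mathbb E[\mathbf 1_{\mathcal E}f]$. The remaining quantity $\operatorname{tr}(\omega S(\Lambda\xi))$ is a centered Gaussian of variance at most $N^2$. Cauchy–Schwarz completes the proof. ∎

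## Appendix C: Remaining Proofs for Section 4

**Proof of Lemma 3.** Condition (1) forces $d\to\infty$ as $\epsilon_0\to0$. For small $\epsilon_0$, it also gives

$$N\le\sqrt d,\qquad\epsilon\ge c\,d^{-1/4},\qquad\ln M\le\epsilon^2\sqrt d.$$

A traceless $\pm1$-valued predictor $O$ has risk $\frac12-\frac14\langle\psi|O|\psi\rangle$. We use Lévy's inequality: for Hermitian $A$ with $\|A\|\le2$ and a uniform unit vector $u$,

$$\Pr\big(|\langle u|A|u\rangle-\operatorname{tr}A/d|>t\big)\le2e^{-cdt^2}.$$

Let $g=\varsigma g_i$, $\Gamma=\Gamma(g)$ and $O=O(g)=\varsigma O(g_i)$. By Wigner's semicircle law, $\operatorname{tr}(O\tanh(g/\sqrt d))/d$ converges in probability to a positive constant. So, for an absolute $c_1>0$, we have $\operatorname{tr}(\Gamma O)/d\ge c_1\eta$ with probability $1-o(1)$.

The density of $u$ in the definition of $\pi_\Gamma$ is at most $((1+\eta)/(1-\eta))^N\le e^{3\eta N}$. Except with further probability $2e^{3\eta N-cd\eta^2}=o(1)$, we therefore have

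$$\langle\psi|O|\psi\rangle=\frac{\langle u|\Gamma O|u\rangle}{\langle u|\Gamma|u\rangle}\ge\frac{c_1\eta}3=6\epsilon,$$

where we choose $C_0=18/c_1$.

For $j\ne i$, the matrix $O(g_j)$ is unitarily invariant and independent of $\psi$. Hence $|\langle\psi|O(g_j)|\psi\rangle|\le\epsilon$ for all such $j$, except with probability $2Me^{-cd\epsilon^2}=o(1)$. Every other predictor then has excess risk at least $5\epsilon/4$. ∎

**Proof of Theorem 2.** Let $U=d^2/((N\epsilon^2)^2\ln^4d)$. Suppose that a learner has downlink cost $B\le c_*MU$, for a small constant $c_*$. By Lemma 3, we can fix its shared randomness so that it outputs the planted pair $(i,\varsigma)$ with probability at least $0.65$.

*The null experiment.* Give Alice the state $\omega_{\Gamma(g')}$, where $g'$ is a standard Gaussian independent of Bob's input. Given the past, her messages carry no information about his input. Since the $g_i$ are independent,

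$$\sum_iI(g_i;\tau)\le I(g_1,\dots,g_{M'};\tau)\le B.$$

Fix $i$, write $g=g_i$, and treat the other $g_j$ as Bob's private randomness. Let $\bar\beta_\tau=\mathbb E\beta_\tau(g)$. Along the transcript, put $\varphi_t=\beta_{\tau_{\le t}}(g)/\bar\beta_{\tau_{\le t}}$.

In the null experiment, conditionally on $g$, the process $\ln\varphi_t$ is a submartingale and $1/\varphi_t$ is a supermartingale. Also, $\mathbb E\ln\varphi_T=I(g_i;\tau)$. Stop when $\varphi_t$ first exceeds $e^b$. The negative part of $\ln\varphi$ is at most $1/\varphi$, so optional stopping gives

$$\Pr\big(\max_t\varphi_t>e^b\big)\le\frac{I(g_i;\tau)+1}b.$$

Take $b=50(B/M'+1)$. The average of this probability over $i$ is then at most $0.02$.

*Truncation.* For each pair $(i,\varsigma)$, modify the protocol as follows. If Bob's next bit would make $\varphi_t>e^b$, he sends an abort symbol instead and stops. If he never aborts, he finally announces whether his output is $(i,\varsigma)$. Let $\mathcal E$ be the event that he aborts or announces yes.

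Fix any state $\omega$ for Alice. Each modified transcript consists of an original prefix $\tau$ and one final symbol. Its probability given $g$ is at most $e^b\bar\beta_\tau\operatorname{tr}(\omega E_\tau)$.

The weights $\bar\beta_\tau\operatorname{tr}(\omega E_\tau)$ sum to at most $B$ over abort transcripts, because this sum is the expected number of Bob's bits in a run of the original protocol. They sum to at most $2$ over completed transcripts. Comparing with the normalized weights shows that, under any distribution of $g$, the modified transcript has mutual information with $g$ at most

$$b'=b+\ln(B+2).$$

By (1), $U\ge d/\epsilon^4$ and $\ln(B+2)\le Cd$. Therefore

$$b'\le C(c_*+\epsilon^4)U.\tag{10}$$

*Interpolation.* We use the Gaussian rotation of Maurey and Pisier [18]. For $0\le\theta\le\pi/2$, put

$$g_\theta=g'\cos\theta+g\sin\theta,\qquad\xi=-g'\sin\theta+g\cos\theta.$$

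For each $\theta$, these are independent standard Gaussians, and $dg_\theta/d\theta=\xi$. Let $P(\theta)$ be the probability of $\mathcal E$ when Bob holds $g$ and Alice holds $\omega=\omega_\Gamma$, where $\Gamma=\Gamma(\varsigma g_\theta)$. Then $\theta=0$ is the null experiment, and $\theta=\pi/2$ is the experiment with $(i,\varsigma)$ planted.

Differentiating (2) in $\theta$ gives

$$\dot\omega=\omega^{1/2}\big(S(F)-\operatorname{tr}(\omega S(F))\,I\big)\,\omega^{1/2},\qquad F=\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}.$$

In an eigenbasis, the derivative of the matrix function $\tanh$ multiplies each entry by a divided difference of absolute value at most $1$. Since $\|\Gamma^{-1}\|\le2$, it follows that $F=(2\eta/\sqrt d)\,\Lambda\xi$ for a linear contraction $\Lambda$ that depends only on $g_\theta$ and $\varsigma$. This bound also justifies differentiation under the expectation. Bob's input $g$ does not vary with $\theta$, so (3) gives

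$$P'(\theta)=\frac{2\eta}{\sqrt d}\,\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\big((\sigma_\tau-\omega)S(\Lambda\xi)\big)\big].$$

Now condition on $g_\theta$. Alice's state and $\Lambda$ are then fixed. Bob's input $g=g_\theta\sin\theta+\xi\cos\theta$ is a function of the standard Gaussian $\xi$, and the transcript carries information at most $b'$ about $\xi$. Lemma 4, (1) and (10) yield

$$|P'(\theta)|^2\le\frac{C\epsilon^2}d\big(N\sqrt{b'}\,\ln^2d+N^2\ln^4d\big)\le C\big(\sqrt{c_*+\epsilon^4}+\epsilon^2\big).$$

For sufficiently small $c_*$ and $\epsilon_0$, this implies $P(\pi/2)\le P(0)+0.02$.

Average over $(i,\varsigma)$. The average of $P(\pi/2)$ is at least the success probability $0.65$. The null experiment is the same for all pairs, so the average of $P(0)$ is at most $1/(2M')+0.02\le0.52$. This gives $0.65\le0.54$, a contradiction.

The argument treats all clients as one party and never bounds the length of their messages. For $M=2$, the class $\{O(g_1),-O(g_1)\}$ is compatible. ∎

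**Proof of Corollaries 1 and 2.** Corollary 1 combines Theorems 1 and 2. The first part of Corollary 2 follows by substituting $N\epsilon^2\le a$ in Theorem 2. The lower bound in the second part is Theorem 2 applied to two predictors.

For the upper bound, the coordinator broadcasts a unitary within $\epsilon/10$ in operator norm of one that diagonalizes the class. This takes $O(d^2\log d)$ bits and changes each risk by at most $\epsilon/5$. The clients measure in that basis and upload the outcomes and labels, using $O(N\log d)$ bits. By Hoeffding's inequality, with probability at least $2/3$, all empirical risks are within $\epsilon/4$ of their means. The empirical minimizer is then $\epsilon$-optimal. ∎
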